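# The Price of a Hop: How Differentially Private Data Search Scales with the Corpus

Claude

*Autonomous unpublished manuscript*

## Abstract

A private data search platform scores many candidate joins between tables held by different owners, and each owner has one privacy budget to cover all of them. Saibot showed that, for unions and direct joins, the error need not grow with the corpus. Whether this remains possible for longer joins was left open.

We determine the optimal dependence on the corpus for every join pattern with bounded key frequencies. Suppose the pattern has $k$ slots, with $J$ candidate tables of $N$ tuples in each. Pick a root slot and charge every other slot its distance from the root, minus one. Let $\omega$ be the smallest total charge. The optimal error is
$$\Theta\big(\sqrt N\,J^{\omega/2}/\epsilon^{k-1}\big)$$
whenever $N$ exceeds a fixed polynomial in $J/\epsilon$. The lower bound holds for arbitrary interactive protocols under approximate differential privacy, and loses only a factor $\log r$ for up to polynomially many rounds $r$. Consequently, search scales with polylogarithmic overhead exactly when the pattern is a star. If providers must finish before requests arrive, the same law holds with the requester as the root. In that setting, two hops and $N$ candidates already force error $\Omega(N)$.

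## 1 Introduction

A data search platform receives a training table, joins it with candidates from a corpus, and ranks the results. When the tables are sensitive and the platform is untrusted, each owner must enforce differential privacy (DP) [2] itself. Huang et al. [1] asked whether such a platform can remain accurate as datasets and requests accumulate. In their system, Saibot, each owner publishes noisy aggregates once, and the platform reuses them for every candidate. Their error analysis covers unions and two-table joins.

Many useful joins are longer. A school's student table may reach neighborhood statistics only through an address registry, whose budget must then serve every table behind it. The known $\tilde\Omega(\sqrt N)$ lower bound for a two-table join [3] does not involve the corpus. It is not even clear that the corpus should matter, since one private table can answer a vast number of linear queries with error close to $\sqrt N$ [4].

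For which joins can private search scale, and how quickly must it degrade for the others?

This paper shows that the answer is determined by distances in the join pattern. One slot, the root, only has to answer linear queries, which is cheap. Every other table has to pass per-key information toward the root. It pays a factor in variance equal to the number of combinations of tables behind it, and these factors multiply along a path.

The main difficulty is to prove that no protocol does better. Owners may mix the information about many candidates, adapt to earlier messages, and learn some combinations of scores very accurately. We show that there can only be few such combinations. The information in a transcript is governed by products of Hilbert–Schmidt operators, with one factor per hop, and the singular values of such a product decay quickly.

Our contributions are the following:

- We give the *relay mechanism*, which scores all candidate joins for any pattern, cyclic or not (Theorem 1).
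- We prove a matching lower bound, tight in the table size, the budget, and the number of candidates in each slot (Theorem 2). It also applies to ranking and to the statistics used by linear regression.
- We determine the error of reusable two-hop search for corpora of every size, up to logarithmic factors (Theorem 3).
- We characterize the patterns for which private search scales (Corollary 3).

**Note.** The body gives statements and proof sketches. Complete proofs are in the appendices.

## 2 Private Search over Join Patterns

We first describe the search problem without privacy. We then recall DP and state the private problem.

### 2.1 Non-Private Search

**Data Model.** A *join pattern* $Q=(V,E)$ has attributes $V$ and $k\ge2$ *slots* $e\in E$. Each slot has a nonempty set of attributes, also written $e$. Two slots are adjacent if they share an attribute. We assume that this graph is connected and write $d(e,e')$ for its distance. The pattern is a *star* if some slot is adjacent to all others.

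A *corpus* has $J_e\ge 1$ candidate tables $R_{e,1},\dots,R_{e,J_e}$ for each slot. One slot $q$ holds the requests, and the others hold provider tables. A table in slot $e$ is a multiset of $N$ tuples $(a,x)$, with keys $a\in[M]^e$ and a weight $x\in[-1,1]$. We take $M=N^3$, which models hashed identifiers. The corpus has *degree* $D$ if no key value occurs more than $D$ times in a column of a table.

**Augmentations and Scores.** An *augmentation* $\mathbf j=(j_e)_{e\in E}$ chooses one table per slot, so there are $K=\prod_eJ_e$ augmentations. Its *score* is
$$S(\mathbf j)=\sum_{(t_e)\,\in\,\Join_e R_{e,j_e}}\ \prod_{e\in E}x(t_e).$$
Each aggregated monomial in [1], such as a count, a sum or a cross moment, is a score for suitable weights.

Throughout, $Q$ and $D\ge1$ are fixed. Constants in $O$, $\Omega$, $\Theta$ and $\lesssim$ depend only on them, and $N$ is sufficiently large.

### 2.2 Differential Privacy Primer

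Two corpora are *neighbors* if they differ by replacing one tuple of one table. A randomized output is $(\epsilon,\delta)$-DP if its laws $P,P'$ on any two neighbors satisfy $P(B)\le e^\epsilon P'(B)+\delta$ for all events $B$. We assume $0<\epsilon\le1$.

We use post-processing, group privacy and the Laplace mechanism [2]. We also use private multiplicative weights [4]. For fixed $\epsilon$, given $N$ records from a finite universe $\mathcal X$ and $K$ functions $\mathcal X\to[-1,1]$, it estimates all $K$ sums under $(\epsilon,\delta)$-DP with expected maximum error $\sqrt N\,\mathrm{polylog}(N,K,|\mathcal X|,1/\delta)$.

### 2.3 Private Search

**Trust Model.** As in [1], each table has its own owner, and nobody else is trusted with it. A protocol has $r$ rounds and may use public coins. In each round, owners post messages that depend on their own table, their private coins, and the earlier messages. The transcript, including the public coins, must be $(\epsilon,\delta)$-DP on all corpora. Message length and computation are unrestricted.

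**Reusable Protocols.** A protocol is *reusable* if all providers finish speaking before any requester speaks. Providers may still interact among themselves. Saibot is reusable.

**Problem 1 (Private Scoring).** Compute an estimate $\hat S(\mathbf j)$ of every score from the transcript. The *error* of a protocol is the maximum of $\mathbb E|\hat S(\mathbf j)-S(\mathbf j)|$ over augmentations $\mathbf j$ and corpora of degree $D$.

Scores are $O(N)$, so always answering zero has error $O(N)$.

## 3 Relay Mechanism

We define the quantity that governs the error, present the mechanism, and compare it with the alternatives.

### 3.1 Hop Cost

**Definition 1 (Hop Cost).** For a root slot $o$, let
$$\Gamma_o=\prod_{e\ne o}J_e^{\,d(e,o)-1}.$$
The *hop cost* is $\Gamma=\min_o\Gamma_o$ for general protocols and $\Gamma=\Gamma_q$ for reusable protocols.

**Example 1.** Consider $\mathrm{Students}(A)\Join\mathrm{Registry}(A,B)\Join\mathrm{Features}(B)$, where Students is the request slot and there are $J$ feature tables. Rooting at the registry gives hop cost $1$. A reusable protocol must root at the students, which gives hop cost $J$.

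### 3.2 The Mechanism

The mechanism pushes aggregates along a tree [8]. It checks the remaining join conditions with random signs, as in multi-join sketches [7].

**Randomizer.** We use a version of the randomizer of Duchi, Jordan and Wainwright [6]. It maps any $z\in[-b,b]^n$ to an unbiased estimate in $\{\pm\Lambda\}^n$, where $\Lambda=O(b\sqrt n/\epsilon)$. The output probabilities for any two inputs differ by a factor of at most $e^{\epsilon/2}$.

**Algorithm 1 (Relay with root $o$).**

1. Fix a breadth-first tree rooted at $o$. For each $e\ne o$, choose an attribute $v(e)$ that $e$ shares with its parent.
2. For each attribute $v$ and each unordered pair of slots $e,e'$ containing it, draw a public random function $\sigma_{v,e,e'}:[M]\to\{\pm1\}$. Give a tuple $t$ in slot $e$ the signed weight $w(t)=x(t)\prod_{v,e'}\sigma_{v,e,e'}(t[v])$.
3. Process slots from the deepest level upward. Let $t$ be a tuple in slot $e$, and let $\mathbf i$ choose a table for each proper descendant of $e$. Define
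$$W(t,\mathbf i)=w(t)\prod_{c\text{ child of }e}\hat z_{c,i_c}\big(t[v(c)],\mathbf i\big),$$
where each factor reads only the indices of $\mathbf i$ below $c$.
4. A non-root table $u$ in slot $e$ computes, for every $a\in[M]$, the vector
$$z_u(a,\cdot)=\sum_{t\in R_u:\ t[v(e)]=a}W(t,\cdot).$$
It clips the entries at $b_e=D\prod_c\Lambda_c$, applies the randomizer, and posts the result $\hat z_u(a,\cdot)$. Let $\Lambda_e$ be the magnitude of the posted entries.
5. Each root table privately answers the linear queries $\sum_tW(t,\mathbf i)$, one for each $\mathbf i$. The answers are the estimates.

**Theorem 1 (Upper Bound).** *The relay mechanism uses at most $k$ rounds, and it is reusable when $o=q$.*

*(a) If $K/J_o\le\epsilon\sqrt N$, Laplace noise in Step 5 gives $(\epsilon,0)$-DP and error $O(\sqrt{N\Gamma_o}/\epsilon^{k-1})$.*

*(b) For fixed $\epsilon$ and any corpus size, multiplicative weights in Step 5 gives $(\epsilon,\delta)$-DP and error $\sqrt{N\Gamma_o}\,\mathrm{polylog}(N,K,1/\delta)$.*

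*Proof Sketch.* A slot $e$ has $d(e,o)-1$ proper ancestors other than the root, and each of them pays a factor $\sqrt{J_e}$. The root therefore adds $N$ terms of size $O(\sqrt{\Gamma_o}/\epsilon^{k-1})$. Each term shares randomizer coins with only $O(1)$ others. See Appendix A. ∎

### 3.3 Comparison with Other Mechanisms

A trusted platform could add Laplace noise of scale $O(K/\epsilon)$ to the exact scores, independently of $N$. The lower bounds below therefore measure the cost of the trust model.

An untrusted platform could run a separate protocol for every augmentation and split the budget by advanced composition. With $J$ candidates per slot and fixed $\epsilon$, this gives error $\tilde O(\sqrt N\,J^{(k-1)^2/2})$. On a chain of four slots, relaying reduces the factor $J^{9/2}$ to $J^{1/2}$.

## 4 Diving Deep Into Lower Bounds

We now show that the hop cost is unavoidable. We then treat very large corpora and two variants of the problem.

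### 4.1 A Matching Lower Bound

**Theorem 2 (Lower Bound).** *Let $\delta\le1/N$ and $K\Gamma r\le\epsilon^kN^{1/20}$. Every $r$-round $(\epsilon,\delta)$-DP protocol has error*
$$\Omega\!\left(\frac{\sqrt{N\Gamma}}{\epsilon^{k-1}\log(2r)}\right).$$
*This holds for general and for reusable protocols, each with its own hop cost $\Gamma$. It holds even on corpora of degree 1 with weights $\pm1$.*

In this range, Theorems 1(a) and 2 match up to a constant factor for every constant $r\ge k$.

The hop cost enters through a deterministic lemma. We write $\int$ for the average over uniform keys, and $\int_U$ when only the attributes in $U$ are averaged. Inner products and norms of functions refer to this average.

**Lemma 1 (Spectral Decay).** *Fix a root $o$, and let $h=\max_ed(e,o)$ and $K_o=K/J_o$. Take any functions $f_{e,j}:[M]^e\to[-\beta,\beta]$. Let $H$ be the $K_o\times K_o$ Gram matrix of the functions*
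$$G_{\mathbf i}=\int_{V\setminus o}\ \prod_{e\ne o}f_{e,i_e},\qquad \mathbf i=(i_e)_{e\neq o}.$$
*Then $\operatorname{tr}H^{1/h}\le K_o\,(\beta^{2k-2}/\Gamma_o)^{1/h}$.*

Thus most eigenvalues of $H$ are $O(\beta^{2k-2}/\Gamma_o)$, although their mean can be much larger. The proof is in Appendix B.

*Proof Sketch of Theorem 2.* We hide joining rows among tuples that join nothing. For every augmentation $\mathbf j$, the product of the weights in its rows has an unknown bias $\theta_{\mathbf j}$.

The transcript's knowledge of one tuple in a table is summarized by a signed posterior density $f_{e,j}$. DP bounds this density by $O(\epsilon)$, up to an error of order $\delta$. When slot $o$ speaks, the information gained about $\theta$ is controlled by the matrix $H$ of Lemma 1.

We then apply a van Trees argument [11] with a weight matrix that depends on the transcript and discounts the few large eigenvalues. A constant fraction of the prior variance survives. See Appendix C. ∎

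### 4.2 Corpora of Any Size

Theorem 2 requires tables that are large compared with the search space. For reusable protocols, we can follow the degradation until the estimates become useless.

**Theorem 3 (Two Hops).** *Suppose some slot at distance at least 2 from $q$ has $J$ candidates, and let $\delta\le1/N$. Every reusable $(\epsilon,\delta)$-DP protocol, with any number of rounds, has error $\Omega(\min\{N,\sqrt{NJ}\})$.*

The proof is in Appendix D. It applies even if all providers share a trusted curator. For Example 1 with fixed $\epsilon$ and $\delta=1/N$, the optimal reusable error is therefore $\tilde\Theta(\min\{N,\sqrt{NJ}\})$ for every $J$.

### 4.3 Extensions to Ranking and Regression

A platform might publish only an ordering of the augmentations. Its *ranking error* is the expected largest amount by which a score exceeds one ranked above it, in the worst case over corpora of degree $D$.

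**Corollary 1 (Ranking).** *If $K$ exceeds an absolute constant, Theorem 2 also holds for ranking error.*

Linear regression needs only monomials of order at most two, so most slots carry weight 1. This does not make the problem easier.

**Corollary 2 (First-Order Monomials).** *For $D\ge2^k$, Theorem 2 holds even if all weights outside one slot equal 1, after its hypotheses are strengthened by constant factors.*

Both proofs are in Appendix E.

## 5 Evaluation on Common Patterns

Let every slot have $J$ candidates, so that $\Gamma=J^\omega$. In the range of Theorem 2, the optimal error is $\Theta(\sqrt N J^{\omega/2}/\epsilon^{k-1})$ for every constant $r\ge k$. The exponents for common patterns are as follows.

| Pattern | General $\omega$ | Reusable $\omega$ |
|---|---|---|
| Star, requester at the center | $0$ | $0$ |
| Star with pairwise nonadjacent leaves, requester at a leaf | $0$ | $k-2$ |
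| Snowflake with $s\ge2$ arms of length two, requester at the center | $s$ | $s$ |
| Chain, requester at one end | $\lfloor(k-2)^2/4\rfloor$ | $\binom{k-1}2$ |
| Cycle | $\lfloor(k-2)^2/4\rfloor$ | $\lfloor(k-2)^2/4\rfloor$ |

For long chains the exponent is quadratic in $k$. The increase in squared error is then far larger than the number $J^k$ of augmentations being scored.

**Corollary 3 (Dichotomy).** *Let $\epsilon=1$, $\delta=1/N$, $k\le r\le N^{1/40}$, and $J=\lceil N^\gamma\rceil$ for a fixed $\gamma>0$. If $Q$ is a star, the optimal error is $\tilde\Theta(\sqrt N)$. Otherwise it is at least $N^{1/2+c}$ for some $c=c(Q,\gamma)>0$. For reusable protocols, the same dichotomy holds according to whether $q$ is adjacent to all other slots.*

*Proof.* We have $\Gamma_o=1$ exactly when $o$ is adjacent to all other slots. The upper bound is Theorem 1(b). For the lower bounds, fix the contents of all but $\lfloor N^{\gamma'}\rfloor$ candidates per slot, where $\gamma'>0$ is small enough for Theorem 2 to apply. ∎

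## 6 Related Works

**Private Data Search.** The trust model, the goal of reuse, and the per-augmentation error measure come from Saibot [1]. That work compares particular mechanisms as the corpus grows. Our lower bounds apply to all protocols.

**Private Joins.** Ghazi et al. [18] release many queries over a join with a trusted curator. Zhang et al. [17] and Pagh and Sejer [16] estimate join sizes from private sketches. Hu et al. [9] pass noisy aggregates over several rounds to count an acyclic pattern under local DP. Algorithm 1 has a similar structure but shares each message among many joins.

**Distributed DP.** Beimel et al. [5] and McGregor et al. [3] established the basic square-root lower bounds for distributed protocols. Auddy et al. [19] use the Fisher information of a transcript to study two-server regression on aligned records. Edmonds et al. [20] characterize the cost of many linear queries under non-interactive local DP, and the orthogonality argument in Theorem 3 is in that spirit. We know of no earlier bound in which the cost of a workload compounds along a join path.

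**Proof Techniques.** Planting rows of a given parity among non-joining tuples follows Kallaugher et al. [10], who bound sketch size for a single pattern. We also use ghost-sample symmetrization, the pinning argument [12, 13], the Rademacher–Menshov dyadic decomposition, and the log-determinant potential for vector martingales [14].

## 7 Conclusions

Without a trusted platform, each hop beyond the first multiplies the optimal error by the square root of the number of candidates that must cross it. The scalability of Saibot extends to stars centered at the requester. Keeping providers online extends it to all stars, and to no other pattern.

Our results concern bounded degree and information-theoretic privacy, so they do not restrict cryptographic emulation of a curator. We have not determined the exact error of general patterns beyond the range of Theorem 2. The cost of returning only the best augmentation also remains open.

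## References

[1] Z. Huang, J. Liu, D. G. Alabi, R. Castro Fernandez, E. Wu. Saibot: A differentially private data search platform. arXiv:2307.00432, 2023.

[2] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[3] A. McGregor, I. Mironov, T. Pitassi, O. Reingold, K. Talwar, S. Vadhan. The limits of two-party differential privacy. FOCS, 2010.

[4] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[5] A. Beimel, K. Nissim, E. Omri. Distributed private data analysis: Simultaneously solving how and what. CRYPTO, 2008.

[6] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. JASA, 2018.

[7] A. Dobra, M. Garofalakis, J. Gehrke, R. Rastogi. Processing complex aggregate queries over data streams. SIGMOD, 2002.

[8] M. Abo Khamis, H. Ngo, A. Rudra. FAQ: Questions asked frequently. PODS, 2016.

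[9] Y. Hu, K. Wang, W. Dong. Acyclic graph pattern counting under local differential privacy. arXiv:2603.19671, 2026.

[10] J. Kallaugher, M. Kapralov, E. Price. The sketching complexity of graph and hypergraph counting. FOCS, 2018.

[11] R. Gill, B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. Bernoulli, 1995.

[12] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.

[13] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[14] T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. Annals of Statistics, 1982.

[15] A. Horn. On the singular values of a product of completely continuous operators. PNAS, 1950.

[16] R. Pagh, S. Sejer. A fast Gaussian mechanism under continual observation, with applications. arXiv:2606.11760, 2026.

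[17] M. Zhang, X. Liu, L. Yin. Sketches-based join size estimation under local differential privacy. arXiv:2405.11419, 2024.

[18] B. Ghazi, X. Hu, R. Kumar, P. Manurangsi. Differentially private data release over multiple tables. PODS, 2023.

[19] A. Auddy, T. T. Cai, A. Chakraborty. Interaction and minimax rates in differentially private vertical federated linear regression. arXiv:2612.06230, 2026.

[20] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.

## A Relay Analysis

**Randomizer.** Given $z\in[-b,b]^n$, draw independent signs $s_i$ with means $z_i/b$. Then draw $g\in\{\pm1\}^n$ with probability $2^{-n}(1+\gamma\operatorname{sgn}(g\cdot s))$, where $\gamma=\tanh(\epsilon/4)$. Any two output probabilities have ratio at most $(1+\gamma)/(1-\gamma)=e^{\epsilon/2}$.

Let $\mu_n=\Theta(\sqrt n)$ be the expected absolute value of a sum of $n$ uniform signs. By symmetry, $\mathbb E[g_i\mid s]=\gamma\mu_ns_i/n$. So $\Lambda g$ is unbiased for $\Lambda=bn/(\gamma\mu_n)=O(b\sqrt n/\epsilon)$.

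**Privacy.** Each table speaks once, so it suffices to check its message with the earlier transcript fixed. Replacing a tuple in a non-root table changes at most two vectors $z_u(a,\cdot)$, and each costs $\epsilon/2$.

Unrolling the definition of $\Lambda_e$ shows that every root tuple satisfies
$$|W(t,\mathbf i)|\le\Lambda:=\prod_{c\text{ child of }o}\Lambda_c=O\big(\sqrt{\Gamma_o}/\epsilon^{k-1}\big).$$
Thus Laplace noise of scale $2\Lambda K/(J_o\epsilon)$ suffices, and in case (a) this is $O(\Lambda\sqrt N)$. In case (b), the root rounds its weights to multiples of $1/N$, which changes each sum by at most $\Lambda$. It then runs multiplicative weights on the functions $W(\cdot,\mathbf i)/\Lambda$.

**Accuracy.** Fix an augmentation, and let $X=\sum_tW(t,\mathbf i)$ be the root's sum before noise. Clipping is inactive on corpora of degree $D$.

Call a choice of one tuple per table *consistent* if each non-root slot $e$ agrees with its parent on $v(e)$. Each tuple lies in $O(1)$ consistent choices. The randomizer is unbiased and different subtrees use independent coins, so
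$$\mathbb E[X\mid\sigma]=\sum_{\text{consistent }(t_e)}\ \prod_ew(t_e).$$
Each $W(t,\mathbf i)$ depends on $O(1)$ calls to the randomizer, and each call affects $O(1)$ root tuples. Here the law of one output coordinate depends only on the same input coordinate, so the tables outside the augmentation can be ignored. Hence $\operatorname{Var}(X\mid\sigma)=O(N\Lambda^2)$.

For a true join result, the signs cancel. Every other consistent choice carries a nonconstant product of signs, which has mean zero. That product contains some $\sigma_{v,e,e'}(a)$. Any choice with the same product must use the value $a$ for $v$ in slot $e$ or $e'$, and there are $O(1)$ such choices. Distinct products are orthogonal.

So $\mathbb E[X\mid\sigma]$ has mean $S(\mathbf j)$ and variance $O(N)$. Altogether, $\mathbb E|X-S(\mathbf j)|=O(\Lambda\sqrt N)$. ∎

## B Spectral Decay

Let $E_d$ be the set of slots at distance $d$ from $o$. Slots that share an attribute are adjacent, so each attribute occurs in one layer or in two consecutive layers. Let $B_d$ be the attributes common to $E_{d-1}$ and $E_d$, with $B_{h+1}=\emptyset$. These sets are disjoint.

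Write $\mathbf i_d$ for a choice of tables in layer $d$. Let $\mathcal J_d$ be the set of choices in layers $1,\dots,d$, with $|\mathcal J_0|=1$. Let $\phi_{\mathbf i_d}(b_d,b_{d+1})$ be $\prod_{e\in E_d}f_{e,i_e}$, averaged over the attributes that occur only in $E_d$. Define
$$\Phi_d:\mathbb R^{\mathcal J_d}\otimes L^2([M]^{B_{d+1}})\to\mathbb R^{\mathcal J_{d-1}}\otimes L^2([M]^{B_d})$$
by
$$(\Phi_dw)(\mathbf i_{<d},b_d)=\sum_{\mathbf i_d}\int_{B_{d+1}}\phi_{\mathbf i_d}(b_d,b_{d+1})\,w(\mathbf i_{<d},\mathbf i_d,b_{d+1}).$$

The product $\Phi=\Phi_1\cdots\Phi_h$ sends $w$ to $\sum_{\mathbf i}w_{\mathbf i}G_{\mathbf i}$, so $H=\Phi^*\Phi$. The Hilbert–Schmidt norms of the factors satisfy
$$\|\Phi_d\|_{\rm HS}^2=|\mathcal J_{d-1}|\sum_{\mathbf i_d}\|\phi_{\mathbf i_d}\|_2^2\le|\mathcal J_d|\,\beta^{2|E_d|}.$$

Horn's inequality [15] states that decreasingly ordered singular values satisfy $\sum_is_i(\Phi)^p\le\sum_i\prod_ds_i(\Phi_d)^p$ for every $p>0$. Taking $p=2/h$ and applying Hölder's inequality gives
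$$\operatorname{tr}H^{1/h}\le\prod_{d=1}^h\|\Phi_d\|_{\rm HS}^{2/h}\le\Big(\beta^{2k-2}\prod_{d=1}^h|\mathcal J_d|\Big)^{1/h}.$$
Finally, $\prod_d|\mathcal J_d|=\prod_{e\ne o}J_e^{\,h-d(e,o)+1}=K_o^h/\Gamma_o$. ∎

## C Proof of Theorem 2

### C.1 The Hard Corpus

Split each round into $k$ steps, in each of which only the tables of one slot speak. Add silent steps to obtain $T=2^L\le2kr$ steps. Let $\tau_s$ be the transcript after step $s$, including the public coins. We include the platform's randomness in those coins.

**Parameters.** For a small constant $c\in(0,1]$ chosen at the end, set
$$\beta=e^\epsilon-1,\qquad\lambda=\frac{(4k^2)^k\beta^{2k-2}}{\Gamma},\qquad m=\Big\lfloor\frac cL\sqrt{N/\lambda}\Big\rfloor,$$
$$n=mK,\qquad\eta=\Big(\frac{n\log N}{N}\Big)^{1/4}.$$
We must show that the error is $\Omega(m)$. Put $P=K\Gamma r/\epsilon^k\le N^{1/20}$. Then
$$\frac{K^2T^2}{\lambda}\lesssim P^2,\qquad n\lesssim P\sqrt N,\qquad\frac{K^2T^2\eta}{\lambda}\lesssim P^{9/4}N^{-1/8}\log N=o(1).\tag{1}$$
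In particular, $n\le N/2$, $\delta\le\eta\le1$, and $m\to\infty$.

**Planted Rows.** Draw $\theta\in[-1,1]^K$ from the density $p(\theta)=\prod_{\mathbf j}\cos^2(\pi\theta_{\mathbf j}/2)$. Given $\theta$, run $n$ independent trials. A trial is empty with probability $1/2$. It has type $(\mathbf j,\sigma)$, where $\sigma=\pm1$, with probability $(1+\sigma\theta_{\mathbf j})/(4K)$.

A trial of type $(\mathbf j,\sigma)$ draws uniform keys $a\in[M]^V$ and uniform signs $(x_e)_{e\in E}$ with product $\sigma$. For each $e$, it puts the tuple $(a|_e,x_e)$ into table $(e,j_e)$. Let $Z$ record the outcomes of all trials.

**Background Tuples.** Fill each table $u=(e,j)$ up to size $N$ with independent tuples $y_{u,1},y_{u,2},\dots$, uniform in $[M]^e\times\{\pm1\}$. Each table receives at least $N/2$ of them.

For the analysis only, we reveal some background tuples. Let $\ell=\lfloor N/8\rfloor$, let $\nu$ be independent and uniform in $\{\ell,\dots,2\ell-1\}$, and let $Y_u=(y_{u,1},\dots,y_{u,\nu})$. Let $\mathcal F_s$ be generated by $\theta$, $Z$, $\nu$, all $Y_u$, and $\tau_s$.

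The likelihood of a transcript is a product of one factor per table, and each factor is symmetric in that table's tuples. So, given $\mathcal F_s$:

- unrevealed background tuples of different tables are independent;
- those of one table are exchangeable;
- their law for table $u$ depends only on $(Z,\nu,Y_u,\tau_s)$, and changes only when $u$ speaks.

### C.2 Posterior Densities

Call $y_u^*=(a_u^*,x_u^*):=y_{u,3\ell}$ the *probe* of table $u$. Define
$$f_u^s(a)=M^{|e|}\,\mathbb E\big[x_u^*\,\mathbf 1\{a_u^*=a\}\mid\mathcal F_s\big].$$
This is a martingale in $s$, with $f_u^0=0$ and $\|f_u^s\|_1\le1$. Let $\bar f_u^s$ be its pointwise clipping to $[-\beta,\beta]$. Put
$$F_{\mathbf j}=\int\prod_ef^T_{e,j_e},\qquad\bar F_{\mathbf j}=\int\prod_e\bar f^T_{e,j_e}.$$

**Lemma 2 (Clipping).** *$\mathbb E\|f_u^s-\bar f_u^s\|_1\le2\delta$ and $\mathbb E|F_{\mathbf j}-\bar F_{\mathbf j}|\lesssim\delta$.*

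*Proof.* Condition on $\theta,Z,\nu,Y_u$ and all tuples of the other tables. Let $\rho(y)$ be the posterior density of the probe with respect to the uniform law. For fixed $y$, it is the likelihood ratio of $\tau_s$ when the probe equals $y$, against a uniform probe.

Applying DP in both directions gives $\mathbb E(\rho(y)-e^\epsilon)_+\le\delta$ and $\mathbb E(e^{-\epsilon}-\rho(y))_+\le\delta$. Since $f_u^s(a)=(\rho(a,1)-\rho(a,-1))/2$, we obtain $\mathbb E|f_u^s(a)-\bar f_u^s(a)|\le2\delta$ for every $a$, under this conditioning.

For the second claim, fix $a\in[M]^V$ and clip one factor at a time. The factors already clipped are $O(1)$. Let $B$ be the event that the probes of the later tables have the keys specified by $a$. By conditional independence, the later factors have absolute product at most $\Pr[B\mid\mathcal F_T]/\Pr[B]$. So clipping table $u$ costs $O(1)\cdot\mathbb E[\,|f_u^T(a)-\bar f_u^T(a)|\mid B]\lesssim\delta$. ∎

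The next lemma says that a posterior moves little in any direction chosen in advance.

**Lemma 3 (Ghost Sample).** *Let $s<s'$. Let $\varphi$ be a function with $|\varphi|\le b$ that is determined by $Z,\nu,\tau_s$ and $(Y_{u'})_{u'\ne u}$. Then*
$$\mathbb E\langle f_u^{s'}-f_u^s,\varphi\rangle^2\lesssim\big(\mathbb E\|\varphi\|_2^2+\delta b^2\big)/N.$$

*Proof.* Write $y_{u,i}=(a_i,x_i)$. Let $X$ be the average of $x_i\varphi(a_i)$ over $2\ell<i\le3\ell$, and let $X'$ be the average over $i\le\ell$. By exchangeability, $\langle f_u^{s''},\varphi\rangle=\mathbb E[X\mid\mathcal F_{s''}]$ for all $s''\ge s$. Since $X'$ is $\mathcal F_s$-measurable,
$$\mathbb E\langle f_u^{s'}-f_u^s,\varphi\rangle^2\le\mathbb E\operatorname{Var}(X\mid\mathcal F_s)\le\mathbb E(X-X')^2.$$

Swapping $y_{u,i}$ with $y_{u,2\ell+i}$ preserves the joint law of the tuples and $\varphi$. The cross terms between different pairs therefore vanish, and $\mathbb E(X-X')^2\le(4/\ell)\,\mathbb E\varphi(a_u^*)^2$.

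The function $\varphi$ depends on the probe only through the transcript. So DP gives $\mathbb E\varphi(a_u^*)^2\le e^\epsilon\,\mathbb E\|\varphi\|_2^2+\delta b^2$. ∎

We also need a cruder bound that allows $\varphi$ to depend on $Y_u$, and an approximation to $f_u^T$ that does not use $Z$.

**Lemma 4 (Pinning).**

*(a) If $\varphi$ is $\mathcal F_s$-measurable and $|\varphi|\le1$, then $\mathbb E|\langle\bar f_u^{s+1}-\bar f_u^s,\varphi\rangle|\lesssim\eta$.*

*(b) There is a function $\hat f_u$, determined by $(\nu,Y_u,\tau_T)$, with $|\hat f_u|\le\beta$ and $\mathbb E\|\hat f_u-\bar f_u^T\|_1\lesssim\eta$.*

*Proof.* The pair $(Z,y_u^*)$ has entropy $O(n\log N)$. By the chain rule for mutual information,
$$\sum_{i=\ell}^{2\ell-1}I\big(y_{u,i+1};Z,y_u^*\mid\tau_s,y_{u,1},\dots,y_{u,i}\big)\lesssim n\log N.$$
By exchangeability we may replace $y_{u,i+1}$ with $y':=y_{u,3\ell-1}$. Dividing by $\ell$ and using the chain rule again gives
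$$I(y';Z\mid\nu,Y_u,\tau_s)+I(y';y_u^*\mid Z,\nu,Y_u,\tau_s)\lesssim\eta^4.\tag{2}$$

For (b), let $\hat f_u$ be the clipped signed posterior density of $y'$ given $(\nu,Y_u,\tau_T)$. Apply Pinsker's inequality to the first term of (2), and note that clipping is 1-Lipschitz.

For (a), define $X$ as in Lemma 3. Pinsker's inequality and the second term of (2) show that two distinct summands of $X$ have expected absolute covariance $O(\eta^2)$ given $\mathcal F_s$. Hence
$$\mathbb E\langle f_u^{s+1}-f_u^s,\varphi\rangle^2\le\mathbb E\operatorname{Var}(X\mid\mathcal F_s)\lesssim1/\ell+\eta^2\lesssim\eta^2.$$
Clipping adds $O(\delta)$ to the first moment, by Lemma 2. ∎

### C.3 Few Directions Are Informative

Let $\mathcal O=(\nu,(Y_u)_u,\tau_T)$, and write $|\cdot|$ for the Euclidean norm on $\mathbb R^K$.

**Lemma 5.** *There is a $K\times K$ matrix $A$, determined by $\mathcal O$, such that*
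$$0\preceq A\preceq I,\qquad\operatorname{tr}A\ge3K/4,\qquad\mathbb E|AF|\lesssim L\sqrt{\lambda K/N}.$$

*Proof.* Below, $o$ ranges over all slots for a general protocol, and over $q$ alone for a reusable one. In both cases $\Gamma_o\ge\Gamma$.

**Step 1: The matrix.** Let $\hat H_o$ be the matrix of Lemma 1 for the functions $\hat f_u$. Since $\log(1+x)\le hx^{1/h}$ and $h\le k$, our choice of $\lambda$ gives
$$\log\det(I+\hat H_o/\lambda)\le K_o/(4k).\tag{3}$$
Define
$$A=\Big(I+\sum_oI_{J_o}\otimes\hat H_o/\lambda\Big)^{-1},$$
where $I_{J_o}$ acts on the index $j_o$. The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices, so $\log\det A\ge-K/4$. The inequality $x\ge1+\log x$ now gives $\operatorname{tr}A\ge3K/4$.

**Step 2: Decomposing $F$.** Let $G^s_{o,\mathbf i}=\int_{V\setminus o}\prod_{e\ne o}\bar f^s_{e,i_e}$, which is zero at $s=0$. Only one slot speaks in each step, so
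$$\bar F_{\mathbf j}=\sum_o\sum_{s=1}^T\big\langle\bar f^s_{o,j_o}-\bar f^{s-1}_{o,j_o},\ G^{s-1}_{o,\mathbf j_{-o}}\big\rangle.\tag{4}$$
In a reusable protocol, the terms with $o\ne q$ vanish. This is because the requester's factor is still zero whenever a provider speaks.

For each level $l=0,\dots,L-1$, cut the steps into consecutive blocks of length $2^l$. Write $\Delta_i$ for the increment over block $i$. Any two steps $s'<s$ lie in a pair of blocks $2i-1,2i$ at exactly one level.

For a table $u$ in slot $o$, define vectors in $\mathbb R^{K_o}$ by
$$\xi_i=\big(\langle\Delta_{2i}f_u,\ \Delta_{2i-1}G_{o,\mathbf i}\rangle\big)_{\mathbf i},\qquad\Xi_{u,l}=\sum_i\xi_i.$$
Let $\Xi_{o,l}\in\mathbb R^K$ collect these vectors over the tables of slot $o$. Expand $G^{s-1}$ in (4) as a sum of increments, and use Lemma 2 to unclip the first factor. With (1), this gives
$$\mathbb E\Big|F-\sum_{o,l}\Xi_{o,l}\Big|\lesssim KT\delta\lesssim\sqrt{\lambda K/N}.$$
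It remains to prove $\mathbb E|A\,\Xi_{o,l}|\lesssim\sqrt{\lambda K/N}$ for fixed $o$ and $l$.

**Step 3: Comparing Gram matrices.** Let $H_i$ be the Gram matrix of $(\Delta_iG_{o,\mathbf i})_{\mathbf i}$. Put $U_i=(H_1+\dots+H_i)/\lambda$, and let $U$ be the last of these matrices.

Each entry of $\lambda U$ differs from the corresponding entry of the Gram matrix of $G_o^T$ by at most $T^2$ inner products between increments at distinct steps. Consider one such product, and let $s$ be its later step. The product is either zero or of the form $\langle\bar f^s_{u'}-\bar f^{s-1}_{u'},\varphi\rangle$, with $\varphi$ bounded by a constant and $\mathcal F_{s-1}$-measurable. By Lemma 4(a), its expected absolute value is $O(\eta)$.

By Lemma 4(b), the Gram matrix of $G_o^T$ differs from $\hat H_o$ by $O(\eta)$ per entry in expectation. Thus $\zeta:=\|U-\hat H_o/\lambda\|_{\rm op}$ satisfies $\mathbb E\zeta\lesssim K^2T^2\eta/\lambda=o(1)$. Together with (3), this gives
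$$I+U\preceq(1+\zeta)(I+\hat H_o/\lambda),\qquad\mathbb E\log\det(I+U)\lesssim K_o.\tag{5}$$

**Step 4: A martingale bound.** Fix a table $u$ in slot $o$. Put $C_i=(I+U_{2i-1})^{-1}$ and $X_i=\xi_1+\dots+\xi_i$. Both $C_i$ and $X_{i-1}$ are known at the end of block $2i-1$, and $\xi_i$ has conditional mean zero at that time. The matrices $C_i$ decrease, so
$$\mathbb E\,X_i^\top C_iX_i\le\mathbb E\,X_{i-1}^\top C_{i-1}X_{i-1}+\mathbb E\,\xi_i^\top C_i\xi_i.$$

The coordinates of $C_i^{1/2}\Delta_{2i-1}G_o$ are functions bounded by $O(\sqrt K)$. They are built from tables outside slot $o$, so they do not use $Y_u$. Applying Lemma 3 to each coordinate gives
$$\mathbb E\,\xi_i^\top C_i\xi_i\lesssim\big(\mathbb E\operatorname{tr}(C_iH_{2i-1})+\delta K^2\big)/N.$$
By concavity of $\log\det$,
$$\operatorname{tr}(C_iH_{2i-1})\le\lambda\big(\log\det(I+U_{2i-1})-\log\det(I+U_{2i-2})\big).$$
Summing over $i$, and using (1) and (5), we get
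$$\mathbb E\,\Xi_{u,l}^\top(I+U)^{-1}\Xi_{u,l}\lesssim(\lambda K_o+\delta K^2T)/N\lesssim\lambda K_o/N.$$

Finally, (5) implies $A^2\preceq A\preceq(1+\zeta)\,I_{J_o}\otimes(I+U)^{-1}$. Sum the last display over the $J_o$ tables of slot $o$ and apply Cauchy–Schwarz. This gives
$$\mathbb E|A\,\Xi_{o,l}|\lesssim\sqrt{\mathbb E(1+\zeta)}\,\sqrt{\lambda K/N}\lesssim\sqrt{\lambda K/N}.\qquad∎$$

### C.4 From Information to Error

**Derivative in $\theta$.** Let $\chi$ indicate that the first trial is empty, and write $\mathbb E_\theta$ for expectation given $\theta$. We claim that every bounded function $\psi$ of $\mathcal O$ satisfies
$$\partial_{\theta_{\mathbf j}}\mathbb E_\theta\psi=m\,\mathbb E_\theta[\chi\,\psi\,F_{\mathbf j}].\tag{6}$$

By symmetry among the $n=mK$ trials, the left side equals $m/4$ times
$$\mathbb E_\theta[\psi\mid\text{trial 1 has type }(\mathbf j,1)]-\mathbb E_\theta[\psi\mid\text{trial 1 has type }(\mathbf j,-1)].$$
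Turning an empty trial into one of type $(\mathbf j,\sigma)$ replaces one unrevealed background tuple in each table of $\mathbf j$. By exchangeability, we may take these to be the probes $(a_e^*,x_e^*)$. Their new law has density
$$\Big(1+\sigma\prod_ex_e^*\Big)\int\prod_eM^{|e|}\mathbf 1\{a_e^*=a|_e\}$$
with respect to the uniform law. Conditioning on $\mathcal F_T$ shows that the difference above is $2\,\mathbb E_\theta[\psi F_{\mathbf j}\mid\chi=1]=4\,\mathbb E_\theta[\chi\psi F_{\mathbf j}]$. This proves (6).

**Integration by Parts.** Let $\hat\theta\in[-1,1]^K$ be any function of the transcript, and put $g=A(\hat\theta-\theta)$. The prior vanishes on the boundary of the cube. Hence $\sum_{\mathbf j}\partial_{\theta_{\mathbf j}}\big(p(\theta)\,\mathbb E_\theta g_{\mathbf j}\big)$ integrates to zero. Since $A$ is a function of $\mathcal O$ alone, (6) gives
$$\mathbb E\operatorname{tr}A=\mathbb E[g\cdot\nabla\log p]+m\,\mathbb E\big[\chi\,(\hat\theta-\theta)\cdot AF\big].$$

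We have $\mathbb E|\nabla\log p|^2=\pi^2K$ and $|\hat\theta-\theta|\le2\sqrt K$. By Lemma 5,
$$3K/4\le\pi\sqrt{K\,\mathbb E|\hat\theta-\theta|^2}+O\big(mL\sqrt{\lambda/N}\big)\,K.$$
Choose $c$ so that the last term is at most $K/4$. Then $\mathbb E|\hat\theta-\theta|^2\ge K/(4\pi^2)$. Each coordinate of $\hat\theta-\theta$ is at most 2 in absolute value, so
$$\frac1K\sum_{\mathbf j}\mathbb E|\hat\theta_{\mathbf j}-\theta_{\mathbf j}|\ge\frac1{8\pi^2}.\tag{7}$$

**Conclusion.** With probability $1-O(K^2N^2/M)=1-o(1)$, all independently drawn key values are distinct. The corpus then has degree 1. Because $Q$ is connected, the join for $\mathbf j$ consists exactly of the rows planted for $\mathbf j$.

On this event, $S(\mathbf j)$ is the signed count of the trials for $\mathbf j$. Given $\theta$, that count has mean $m\theta_{\mathbf j}/2$ and variance at most $m/2$.

Take $\hat\theta_{\mathbf j}$ to be $2\hat S(\mathbf j)/m$, clipped to $[-1,1]$. If the protocol has error $\alpha$, the left side of (7) is at most $2\alpha/m+o(1)$. Therefore $\alpha=\Omega(m)$. ∎

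## D Proof of Theorem 3

Let $e^*$ be the distant slot, and let $n$ be the largest power of two that is at most $N$. We may assume $J\le n$. Let $\chi_1,\dots,\chi_J:[n]\to\{\pm1\}$ be distinct rows of a Hadamard matrix.

**Providers.** Draw $N$ independent uniform *links*
$$(a_i,b_i,x_i)\in[\lfloor M/2\rfloor]\times[n]\times\{\pm1\}.$$
A link is *isolated* if no other link has the same $b_i$. This has probability at least $1/10$. Each isolated link defines a row whose attributes in $e^*$ equal $b_i$ and whose other attributes equal $a_i$.

In every slot other than $q$ and $e^*$, the first table holds the projections of these rows. The weights are $x_i$ in one such slot and 1 in the rest. Table $j$ of slot $e^*$ holds the tuple $(b,\dots,b)$ with weight $\chi_j(b)$, for each $b\in[n]$. Every unused position $i$ of a table holds a tuple with weight zero and all keys equal to $\lfloor M/2\rfloor+i$.

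Changing one link changes at most $3k$ tuples. So the providers' transcript $\tau$ is $(3k\epsilon,O(\delta))$-DP as a function of the links.

**Request.** Fix $j\le J$, a sign $\sigma$, and $m\le N/2$. For each $i\le m$, the first request table contains a tuple with all keys $a_i$ and weight $\sigma x_i\chi_j(b_i)$. Each of its other $N-m$ tuples has one independent uniform value from $[\lfloor M/2\rfloor]$ in all key columns, and a uniform sign as its weight.

With probability $1-O(1/N)$, all the values drawn from $[\lfloor M/2\rfloor]$ are distinct. Since $q$ and $e^*$ share no attribute, the corpus then has degree 1 and the following property. The augmentation that uses table $j$ in slot $e^*$ and the first table elsewhere has score $\sigma$ times the number of isolated links among the first $m$.

**Hybrid Argument.** Flip the signs of the $m$ planted request tuples one at a time. When flipping tuple $i$, condition on $\tau$ and on the other $m-1$ planted links.

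Let $\rho(a,b)+xf(a,b)$ be the posterior density of link $i$. The law of $f$ does not depend on $j$ or on the request's signs, because the providers speak first. As in Lemma 2, there is a clipping $\bar f$ with $|\bar f|\lesssim1$ and $\mathbb E\|f-\bar f\|_1\lesssim\delta$. Put $g_j(a)=\int_bf(a,b)\chi_j(b)$, and define $\bar g_j$ likewise from $\bar f$.

Let $\sigma_i$ be the sign used for tuple $i$. List the $\ell=N-m+1$ request tuples that are not fixed, $(a'_s,y_s)$, in random order. Their density with respect to independent uniform tuples is
$$\frac1\ell\sum_s\Big(\int_b\rho(a'_s,b)+\sigma_i\,y_s\,g_j(a'_s)\Big).$$
Flipping $\sigma_i$ therefore changes the joint law of $\tau$ and the request, in total variation, by at most
$$\mathbb E\Big|\frac1\ell\sum_sy_sg_j(a'_s)\Big|\le\frac{\mathbb E\|\bar g_j\|_2}{\sqrt\ell}+O(\delta).$$
The expectation on the left is over independent uniform $(a'_s,y_s)$.

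By Bessel's inequality, $\sum_j\|\bar g_j\|_2^2\le\|\bar f\|_2^2\lesssim1$. Sum over the $m$ flips and average over $j$. For some $j$, the cases $\sigma=1$ and $\sigma=-1$ are at total variation distance $O(m/\sqrt{NJ})$. This is at most $1/100$ when $m=\lfloor c\sqrt{NJ}\rfloor$ and $c$ is a small constant.

The estimate is a randomized function of $\tau$ and the request. After clipping it to $[-m,m]$, its means in the two cases differ by at most $m/50$. The means of the two signed counts differ by at least $m/5$. The error is therefore $\Omega(m)$. ∎

## E Proofs of the Extensions

**Corollary 1.** Suppose no score exceeds one ranked above it by more than $\alpha$. Then the score in position $i$ of the ranking is within $\alpha$ of the $i$-th largest score.

Use the corpus of Appendix C, and let $\theta_{(i)}$ be the $i$-th largest coordinate of $\theta$. Estimate the parameter of the augmentation in position $i$ by the constant $\mathbb E\theta_{(i)}$. Sorting is a contraction in $\ell_1$, so the average error of this estimator is at most
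$$\frac{2\,\mathbb E\alpha}{m}+\frac1K\sum_i\mathbb E\big|\theta_{(i)}-\mathbb E\theta_{(i)}\big|+o(1).$$
Here $\alpha$ is counted only on the event that the keys are distinct. The middle term tends to zero as $K\to\infty$, by convergence of the empirical distribution. For $K$ above an absolute constant, (7) thus gives $\mathbb E\alpha=\Omega(m)$. ∎

**Corollary 2.** Root a spanning tree at the slot that is allowed weights, and choose attributes $v(e)$ as in Algorithm 1. For each non-root slot $e$, extend the values of $v(e)$ by a sign $b_e$. Transform a corpus with weights $\pm1$ as follows.

- Replace a tuple of weight $x$ in a non-root slot $e$ by all its extensions that satisfy $b_e\prod_{c\text{ child of }e}b_c=x$, each with weight 1.
- Replace a root tuple of weight $x$ by all its extensions, each with weight $x\prod_{c\text{ child of the root}}b_c$.

For each original join result, the signs are determined uniquely from the leaves upward. The resulting root weight is the product of the original weights, so all scores are preserved.

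Each tuple becomes at most $2^k$ tuples, so degree 1 becomes degree at most $2^k$. Pad the tables to size $2^kN$ with tuples that join nothing. By group privacy, an $(\epsilon/2^k,\ \delta/(3\cdot2^k))$-DP protocol for the new corpus gives an $(\epsilon,\delta)$-DP protocol for the original one. The proof of Theorem 2 uses only corpora with weights $\pm1$, so it applies. ∎
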